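\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\bH}{\mathbf H}
\newcommand{\med}{\operatorname{med}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\normone}[1]{\lVert #1\rVert_1}
\newcommand{\coef}[1]{\lVert #1\rVert_{\rm c}}
\newcommand{\ind}[1]{\mathbf1\{#1\}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{$\Theta(\log K)$ Comparisons per User Identify Every Mixture of\\ $K$ Lipschitz Bradley--Terry Models}
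\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users with different preferences are commonly modeled by a mixture of $K$ Bradley--Terry models. Without rank, genericity, or parametric conditions, known identification results require each user to answer a number of comparisons linear in $K$. We show that the right number is $\Theta(\log K)$ for Lipschitz utilities on a convex set of any dimension. We first recall why repeating one comparison cannot beat $2K-1$. We then track nonlinear functions of a user's utility along a path by recursively accumulating one-bit increments. Every two additional comparisons double the number of functions that can be tracked. Consequently, $2\log_2K+2$ comparisons per user identify every mixture, even when the pairs are sampled passively, whereas $\frac12\log_2K$ do not. For populations with infinitely many types, we estimate the distribution of an alternative's utility to Wasserstein error $\epsilon$ with $O(\log(1/\epsilon))$ comparisons per user, where repetition needs $\Omega(1/\epsilon)$. The number of users is $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$, and $\exp(\Omega(\epsilon^{-1}))$ users are necessary with so few comparisons.
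\end{abstract}

\section{Introduction}
We ask how much a few pairwise comparisons per user can reveal about a heterogeneous population. Each user draws a utility function $u$ on a set $\X$ of alternatives from an unknown distribution $P$, and answers according to the Bradley--Terry model
\begin{equation}
\Pr(x\succ x'\mid u)=\sigma\bigl(u(x)-u(x')\bigr),\qquad \sigma(v)=\frac1{1+e^{-v}}.
\label{eq:bt}
\end{equation}
If every user answers $k$ comparisons, an unlimited supply of users reveals exactly the \emph{$k$-panel}
\begin{equation}
M_P(x_1,x_1',\ldots,x_k,x_k')=\E_{u\sim P}\prod_{i=1}^k\sigma\bigl(u(x_i)-u(x_i')\bigr).
\label{eq:panel}
\end{equation}
Our main case is a mixture $P=\sum_{j=1}^K\pi_j\delta_{u_j}$ of $K$ user types. The problem is to find the least $k$ for which the panel determines the mixture, whatever the types and weights are.

This question underlies learning from human feedback. A single fitted reward model aggregates users by the Borda rule \citep{siththaranjan}, and one comparison per user may fail to identify even the alternative of highest average utility \citep{golz}. Recent work addresses the average through symmetry assumptions \citep{aouad} or repeated comparisons \citep{aiyer}. Methods that protect minority groups need more than an average, so they fit a mixture \citep{chakraborty,chidambaram}. The data determine the target of such a fit only if the mixture is identifiable.

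Existing identification results are of two kinds. The first allows small $k$ but restricts the mixture, through linear utilities \citep{fox}, generic parameters \citep{allman,zhang}, or rank conditions \citep{kasahara,oh}. The second covers every mixture and takes $k=2K-1$ \citep{teicher,vs}. Between them, \citet{vsa} show that $k\ge(2K-1)/(r-1)$ suffices when every $r$ components are linearly independent. However, independence can fail for simple reasons. If users either like or ignore each of three separate groups of alternatives, the eight resulting types are already dependent (see the proof of Theorem~\ref{thm:lower}). To our knowledge, the best worst-case bound has therefore remained linear in $K$. A similar barrier holds for infinite mixtures: repeating a comparison $k$ times determines the distribution of its win probability only to Wasserstein error $\Theta(1/k)$ \citep{tian,vinayak}.

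Our approach comes from distributed optimization. \citet{jiang} show that majority voting on the signs of heterogeneous local gradients is biased. They remove the bias by sending compressed recursive \emph{increments}, which the server accumulates before taking any nonlinear step. A Bradley--Terry answer is also a random sign of a local quantity, and it is nearly unbiased when that quantity is a small increment. We accumulate such answers along a path, and then feed each accumulated quantity into two further accumulators. After $L$ levels there are $2^{L+1}-1$ statistics, and their population means can all be estimated from $2L$ answers per user. We prove that they separate mixtures as well as that many ordinary moments would.

\paragraph{Our contributions.}
For Lipschitz utilities on a convex set, we obtain the following results.
\begin{itemize}
\item We give a recursive estimator for exponentially many generalized moments of the utility distribution (Theorem~\ref{thm:tracking}).
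\item We determine the worst-case number of comparisons per user up to a constant factor. It lies between $\frac12\log_2K$ and $2\log_2K+2$ (Corollary~\ref{cor:main}). No separation, rank, or genericity condition is needed.
\item For arbitrary populations, we estimate the distribution of an alternative's utility with limiting error $O(2^{-k/2})$ in place of $\Theta(1/k)$ (Theorem~\ref{thm:general}). Our number of users is optimal up to a logarithmic factor in the exponent.
\end{itemize}
Several tools are borrowed. Small utility differences are used to identify logit models by \citet{fox}. Our statistics are iterated integrals \citep{chen}, known here as harmonic polylogarithms \citep{remiddi}. Our zero counting follows the theory of Nikishin systems and their extensions \citep{nikishin,gonchar}, which \citet{sorokin} applied to polylogarithms. We do not claim the interpolation property in Theorem~\ref{thm:interpolation} as new, but we prove it in full. Isolating a type through rare values follows \citet{wigderson}, and our passage from moments to Wasserstein distance follows \citet{kong}.

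\section{Assumptions}
Comparisons are unchanged when a constant is added to $u$, so we measure utilities against a fixed reference alternative $x_0$.

\begin{assumption}\label{ass:lip}
The set $\X\subseteq\R^d$ is convex and contains $x_0$ and at least one other point. For some $G>0$, the population $P$ is a Borel probability measure on
\[
\U=\bigl\{u:\X\to\R\ :\ u(x_0)=0,\ |u(x)-u(x')|\le G\norm{x-x'}\text{ for all }x,x'\bigr\}.
\]
\end{assumption}
\textbf{Remark:} We give $\U$ the topology of pointwise convergence, in which it is compact and metrizable. The assumption fits continuous alternatives such as control parameters, embeddings, or interpolated model weights. Some connectivity is essential: Proposition~\ref{prop:repeat} shows that $2K-1$ comparisons are needed when only two alternatives exist.

\begin{assumption}\label{ass:answers}
Users are independent draws from $P$. Given a user's utility, each answer follows~\eqref{eq:bt} independently of all earlier answers.
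\end{assumption}
\textbf{Remark:} Swapping a pair complements its answer, so~\eqref{eq:panel} lists the probabilities of all answer strings. The panel is also continuous in the pairs. It is therefore determined by passive data whenever the pairs are drawn, independently of the user, from a distribution with full support on $\X^{2k}$.

For an alternative $y$, let $\mu_y$ be the distribution of $u(y)$, and write $B=\max\{1,G\norm{y-x_0}\}$. Thus $\mu_y$ is supported on $[-B,B]$. The Wasserstein distance $W_1(\mu,\mu')$ is the supremum of $\int\phi\,d(\mu-\mu')$ over $1$-Lipschitz functions $\phi$.

\section{The proposed method}
We first describe what is lost when one comparison is repeated. We then replace repetition by a recursion along a path, and sparsify that recursion so that each user answers few questions.

\subsection{Repeated comparisons and their limitation}
\paragraph{The earlier method.}
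The method of moments asks each user to compare $y$ with $x_0$ a total of $k$ times. With $p=\sigma(u(y))$, the answers give unbiased estimates of $\E p,\ldots,\E p^k$, and a distribution is fitted to these values.

\paragraph{Where information is lost.}
Given $u$, every statistic of these answers has a mean that is a polynomial of degree at most $k$ in $p$. Each new comparison thus adds only one dimension. The following classical obstruction results.

\begin{proposition}[Repetition needs linearly many comparisons]\label{prop:repeat}
Suppose $G\norm{y-x_0}\ge1$. For every $K\ge1$, there are two populations with $K$ types each that give the same distribution of answers to $2K-2$ repetitions of the pair $(y,x_0)$, although $W_1(\mu_y,\mu_y')\ge1/(2K-1)$.
\end{proposition}
\begin{proof}[Construction and intuition]
Let $X=\cos(2\pi I/m)$, where $m=2K-1$ and $I$ is uniform on $\{1,\ldots,m\}$. Give the two populations the win probabilities $(1+X/3)/2$ and $(1-X/3)/2$. Their atoms interlace and their first $m-1$ moments agree. Appendix~\ref{app:repeat} gives the details.
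\end{proof}

\subsection{Tracking nonlinear statistics through one-bit increments}
Write $\sigma_1=\sigma$ and $\sigma_0=1-\sigma$. For a binary word $w$ and a letter $a\in\{0,1\}$, define
\begin{equation}
H_\emptyset(v)=1,\qquad H_{wa}(v)=\int_0^vH_w(r)\sigma_a(r)\,dr.
\label{eq:words}
\end{equation}
Let $\HH_L$ be the span of the $N_L=2^{L+1}-1$ functions with $|w|\le L$, and collect these functions in a vector $\bH(v)$.

To track $\bH(u(y))$, divide the segment from $x_0$ to $y$ at the points $x_t=x_0+(t/D)(y-x_0)$, for $0\le t\le D$. Put $v_t=u(x_t)$ and $\Delta_t=v_t-v_{t-1}$. Step $t$ uses two comparisons:
\begin{itemize}
\item compare $x_t$ with $x_{t-1}$, and set $S_t=1$ if $x_t$ wins and $S_t=-1$ otherwise;
\item compare $x_{t-1}$ with $x_0$, and set $A_t=1$ if $x_{t-1}$ wins and $A_t=0$ otherwise.
\end{itemize}
A comparison of an alternative with itself is a fair coin. These answers satisfy
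\begin{equation}
\E[2S_t\mid u]=2\tanh(\Delta_t/2),\qquad \Pr(A_t=a\mid u)=\sigma_a(v_{t-1}).
\label{eq:bits}
\end{equation}
Thus $2S_t$ is a one-bit encoding of the increment $\Delta_t$, with bias at most $|\Delta_t|^3/12$, and $A_t$ supplies the weight in~\eqref{eq:words}. Starting from $z_0^w=0$ for $w\ne\emptyset$, and keeping $z_t^\emptyset=1$, we accumulate
\begin{equation}
z_t^{wa}=z_{t-1}^{wa}+z_{t-1}^w\,\ind{A_t=a}\,2S_t.
\label{eq:recursion}
\end{equation}

\subsection{The sparsified update}
Running every step would cost $2D$ comparisons. However, for a word of length $l$, the recursion unrolls to
\begin{equation}
z_D^w=\sum_{t_1<\cdots<t_l}\ \prod_{i=1}^l\ind{A_{t_i}=w_i}\,2S_{t_i}.
\label{eq:unrolled}
\end{equation}
Each term involves only $l\le L$ steps. We may therefore keep $L$ random steps and rescale, which preserves the mean. Algorithm~\ref{alg:track} does this with $2L$ comparisons per user, regardless of $D$.

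\begin{algorithm}[t]
\caption{Nested increment tracking}\label{alg:track}
\begin{algorithmic}[1]
\Require alternative $y$, depth $L$, number of steps $D$, number of users $n$.
\For{each user $j=1,\ldots,n$}
  \State Draw a uniform $L$-element subset $\Omega\subseteq\{1,\ldots,D\}$ and initialize $z_0$.
  \For{$t=1,\ldots,D$}
    \If{$t\in\Omega$}
      \State Ask for $S_t$ and $A_t$, and update all words of length at most $L$ by~\eqref{eq:recursion}.
    \Else
      \State Set $z_t=z_{t-1}$.
    \EndIf
  \EndFor
  \State Set $\zeta_j^w=\binom D{|w|}\binom L{|w|}^{-1}z_D^w$ for every word $w$.
\EndFor
\State \Return $\bar\zeta=n^{-1}\sum_{j=1}^n\zeta_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tracking}
Under Assumptions~\ref{ass:lip} and~\ref{ass:answers}, let $L\ge1$ and $D\ge\max\{L,B\}$. Then Algorithm~\ref{alg:track} satisfies
\begin{align}
\normone{\E[\zeta_j\mid u]-\bH(u(y))}&\le\frac{Be^{2B}}D\quad\text{for every }u\in\U,\label{eq:bias}\\
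\E\Bigl\lVert\bar\zeta-\int\bH\,d\mu_y\Bigr\rVert_1&\le\frac{Be^{2B}}D+\frac{2^{L+2}D^L}{\sqrt n}.\label{eq:error}
\end{align}
\end{theorem}
\textbf{Remark:} Letting $D\to\infty$ in~\eqref{eq:bias} shows that the $2L$-panel determines $\int f\,d\mu_y$ exactly for every $f\in\HH_L$.

\section{Finite-mixture guarantees}
We first show that the tracked functions carry no redundancy. We then combine them across alternatives to identify the whole mixture, and finally give the matching lower bound.

\subsection{The upper bound}
\begin{theorem}\label{thm:interpolation}
Given $N_L=2^{L+1}-1$ distinct real points and a value at each, exactly one function in $\HH_L$ takes these values.
\end{theorem}
\textbf{Remark:} This property depends on the link function. If $\sigma$ were affine, every $H_w$ would be a polynomial of degree at most $2L$, and the dimension would grow only linearly.

Suppose that a set of types takes $m$ distinct values at some alternative. By Theorem~\ref{thm:interpolation}, we can single out the rarest value with $2\lfloor\log_2m\rfloor$ comparisons, and doing so shrinks the set by a factor of at least $m$. The costs of successive steps telescope, which gives our main result.

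\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:lip} and~\ref{ass:answers}, let $P$ have at most $K$ types, and let $P'$ have the same $k$-panel. Then $P'=P$ in each of the following cases:
\begin{enumerate}
\item[(i)] $P'$ has at most $K$ types and $k\ge2\lfloor\log_2K\rfloor+2$;
\item[(ii)] $P'$ is an arbitrary population and $k\ge4\lfloor\log_2(K+1)\rfloor$.
\end{enumerate}
\end{theorem}

\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
For every $\X$ and $G$ in Assumption~\ref{ass:lip} and every $k\ge1$, there are two populations with disjoint supports, each with $4^k$ types, that have the same $k$-panel.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $k^*(K)$ be the least $k$ for which distinct populations with at most $K$ types always have distinct $k$-panels. Then
\[
\tfrac12\log_2K<k^*(K)\le2\log_2K+2.
\]
\end{corollary}
\textbf{Remark:} The upper bound holds for passive data with full support. The lower bound holds for adaptive questions, since the probability of any adaptive transcript is a value of the panel. Both are identification statements, and we do not give a finite-sample rate for recovering the entire mixture.

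\section{Guarantees for arbitrary populations}
We now allow infinitely many types and estimate $\mu_y$ from finitely many users. Given the output of Algorithm~\ref{alg:track}, let $\hat\mu$ be a probability measure on $[-B,B]$ that minimizes $\normone{\bar\zeta-\int\bH\,d\hat\mu}$.

\begin{theorem}\label{thm:general}
Under the conditions of Theorem~\ref{thm:tracking},
\begin{equation}
\E W_1(\hat\mu,\mu_y)\le\frac{400e^{3B}}{2^L}
+4Be^{40\cdot2^L}\left(\frac{Be^{2B}}D+\frac{2^{L+2}D^L}{\sqrt n}\right).
\label{eq:general}
\end{equation}
\end{theorem}
Making each of the three terms at most $\epsilon/3$ gives the following parameters.

\begin{corollary}\label{cor:general}
For $\epsilon\in(0,1/2]$, set
\[
L=\Bigl\lceil\log_2\frac{1200e^{3B}}\epsilon\Bigr\rceil,\quad
\kappa=\frac{12Be^{40\cdot2^L}}\epsilon,\quad
D=\lceil\kappa Be^{2B}\rceil,\quad
n=\bigl\lceil(\kappa2^{L+2}D^L)^2\bigr\rceil.
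\]
Then $\E W_1(\hat\mu,\mu_y)\le\epsilon$. Each user answers $O(B+\log(1/\epsilon))$ comparisons, and $n=\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ for fixed $B$.
\end{corollary}
\textbf{Remark:} The same estimate serves every welfare criterion that is Lipschitz in $W_1$. For example, it gives the average utility of the worst-off fraction $\alpha$ of users with expected error at most $\epsilon/\alpha$.

An exponential number of users is unavoidable in this regime.

\begin{proposition}\label{prop:users}
Suppose $G\norm{y-x_0}\ge1$. For any method that questions $n$ users in turn, with $k$ adaptively chosen comparisons each, there is a population on which
\[
\E W_1(\hat\mu,\mu_y)\ge\frac1{4(k+\log_2n+4)}.
\]
\end{proposition}
\textbf{Remark:} Accuracy $\epsilon$ with $k\le1/(8\epsilon)$ therefore requires $n=\exp(\Omega(1/\epsilon))$. Theorem~\ref{thm:lower} concerns the entire mixture, and we do not know whether $\Omega(\log(1/\epsilon))$ comparisons per user are necessary for the single marginal $\mu_y$.

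\clearpage
\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:repeat}}\label{app:repeat}
Let $m$ be odd and $X=\cos(2\pi I/m)$, with $I$ uniform on $\{1,\ldots,m\}$. For $1\le j<m$, the Chebyshev polynomial of degree $j$ has mean $\E\cos(2\pi jI/m)=0$ at $X$. It is even or odd, so it also has mean zero at $-X$. Hence $X$ and $-X$ share their first $m-1$ moments.

Consider the points $\cos(\pi j/m)$, $0\le j\le m$. The variable $X$ takes the $(m+1)/2$ points with even $j$, and $-X$ takes those with odd $j$. The masses are $1/m$ at the endpoints and $2/m$ elsewhere. The two distribution functions therefore differ by exactly $1/m$ in absolute value throughout $(-1,1)$, so
\begin{equation}
W_1(X,-X)=2/m.
\label{eq:cheb}
\end{equation}

For $|\theta|\le1$, the utility
\begin{equation}
u_\theta(x)=\theta\min\Bigl\{1,\frac{\norm{x-x_0}}{\norm{y-x_0}}\Bigr\}
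\label{eq:ray}
\end{equation}
belongs to $\U$ and has $u_\theta(y)=\theta$. Take $m=2K-1$ and $\theta=\pm2\operatorname{artanh}(X/3)$, so that $|\theta|\le\log2$ and $\sigma(\theta)=(1\pm X/3)/2$. The probability of a string of $m-1$ answers is a polynomial of degree at most $m-1$ in $\pm X$, and its mean is the same for both signs. Since $2\operatorname{artanh}(\cdot/3)$ has derivative at least $2/3$, equation~\eqref{eq:cheb} gives $W_1(\mu_y,\mu_y')\ge4/(3m)$. \qed

\section{Proofs for the tracked statistics}
\subsection{Tracking error}
\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
Fix $u$, and let $\mathbf m_t=\E[z_t\mid u]$ for the full recursion~\eqref{eq:recursion}. A fixed set of $l$ steps lies in $\Omega$ with probability $\binom Ll/\binom Dl$. By~\eqref{eq:unrolled}, it follows that $\E[\zeta_j\mid u]=\mathbf m_D$.

On vectors indexed by words of length at most $L$, define $\Gamma(v)$ by
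\[
(\Gamma(v)z)^\emptyset=0,\qquad(\Gamma(v)z)^{wa}=\sigma_a(v)z^w.
\]
Since $\sigma_0+\sigma_1=1$ and $|\sigma'|\le1/4$, the $\ell_1$ operator norms of $\Gamma$ and $\Gamma'$ are at most $1$ and $1/2$. Definition~\eqref{eq:words} says that $\bH'=\Gamma\bH$, and $\normone{\bH(0)}=1$. Hence, for $|v|\le B$,
\[
\normone{\bH(v)}\le e^B,\qquad
\normone{\bH''(v)}=\normone{(\Gamma'+\Gamma^2)\bH(v)}\le\tfrac32e^B.
\]
Put $h=B/D\le1$, so that $|\Delta_t|\le h$ and $|v_t|\le B$. Independence and~\eqref{eq:bits} give the first identity below, and Taylor's theorem gives the second:
\begin{align*}
\mathbf m_t&=\mathbf m_{t-1}+2\tanh(\Delta_t/2)\,\Gamma(v_{t-1})\mathbf m_{t-1},\\
\bH(v_t)&=\bH(v_{t-1})+\Delta_t\,\Gamma(v_{t-1})\bH(v_{t-1})+\mathbf r_t,
\qquad\normone{\mathbf r_t}\le\tfrac34e^Bh^2.
\end{align*}
The error $E_t=\normone{\mathbf m_t-\bH(v_t)}$ thus satisfies $E_0=0$ and
\[
E_t\le(1+h)E_{t-1}+e^B\bigl(\tfrac1{12}h^3+\tfrac34h^2\bigr)\le(1+h)E_{t-1}+e^Bh^2.
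\]
Summing the geometric series gives $E_D\le e^Bh(1+h)^D\le e^{2B}h$, which is~\eqref{eq:bias}.

For $|w|=l$, the sparsified sum~\eqref{eq:unrolled} has $\binom Ll$ terms, each of size at most $2^l$. Therefore $|\zeta_j^w|\le2^l\binom Dl\le2D^L$. Each coordinate of $\bar\zeta$ has standard deviation at most $2D^L/\sqrt n$, and there are fewer than $2^{L+1}$ coordinates. Adding the bias proves~\eqref{eq:error}.
\end{proof}

\subsection{Doubling the number of zeros}\label{app:doubling}
We now regard the elements of $\HH_L$ as functions of $p=\sigma(v)\in(0,1)$. Since $\sigma_0\,dv=dp/p$ and $\sigma_1\,dv=dp/(1-p)$, we have
\begin{equation}
f\in\HH_L\iff f'(p)=\frac{f_0(p)}p+\frac{f_1(p)}{1-p}\quad\text{for some }f_0,f_1\in\HH_{L-1},
\label{eq:derivative}
\end{equation}
where $\HH_{-1}=\{0\}$. By~\eqref{eq:words}, $|H_w|\le|v|^{|w|}/|w|!$. Thus every element of $\HH_L$ grows at most like a power of a logarithm at $0$ and $1$, and is square integrable. Define
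\[
(Rf)(p)=f(1-p),\qquad(Tg)(p)=\int_0^1\frac{p\,g(s)}{1-ps}\,ds.
\]
Substituting $r\mapsto-r$ in~\eqref{eq:words} gives $RH_w=(-1)^{|w|}H_{\bar w}$, where $\bar w$ is the complementary word. In particular, $R\HH_L=\HH_L$.

\begin{lemma}\label{lem:T}
For every $L\ge0$, we have $T\HH_{L-1}\subseteq\HH_L$.
\end{lemma}
\begin{proof}
The case $L=0$ is trivial. For $L\ge1$, let $g\in\HH_{L-1}$ and write $g'=g_0/s+g_1/(1-s)$ with $g_0,g_1\in\HH_{L-2}$. Then
\begin{equation}
g=c+F_0+F_1,\qquad F_0(s)=-\int_s^1\frac{g_0(r)}r\,dr,\qquad F_1(s)=\int_0^s\frac{g_1(r)}{1-r}\,dr,
\label{eq:split}
\end{equation}
for a constant $c$. Differentiation under the integral gives $(Tg)'(p)=\int_0^1g(s)(1-ps)^{-2}ds$, and
\[
\frac1{(1-ps)^2}=\partial_s\frac s{1-ps}=-\partial_s\frac{1-s}{(1-p)(1-ps)}.
\]
Integrate by parts, using the first antiderivative for $F_0$ and the second for $F_1$. All boundary terms vanish: we have $F_0(1)=F_1(0)=0$, and at the other endpoint a linear zero dominates the logarithmic growth. We obtain
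\[
(TF_0)'=-\frac{Tg_0}p,\qquad(TF_1)'=\frac{Tg_1}{p(1-p)},\qquad(Tc)'=\frac c{1-p}.
\]
Their sum is
\begin{equation}
(Tg)'=\frac{Tg_1-Tg_0}p+\frac{Tg_1+c}{1-p}.
\label{eq:Tprime}
\end{equation}
Both numerators lie in $\HH_{L-1}$ by induction, so~\eqref{eq:derivative} completes the proof.
\end{proof}

Let $\GG_0$ consist of the constants, and set $\GG_L=\GG_0+T\GG_{L-1}+RT\GG_{L-1}$. Lemma~\ref{lem:T} gives $\GG_L\subseteq\HH_L$. Call a finite signed measure on $(0,1)$ \emph{admissible} if it has compact support or a continuous square-integrable density.

\begin{lemma}\label{lem:doubling}
Let $\nu$ be admissible, with $\int f\,d\nu=0$ for all $f\in\GG_L$.
\begin{enumerate}
\item[(a)] The function $b\mapsto\int(b-p)^{-1}d\nu(p)$ vanishes at $N_L-1$ distinct points of $\R\setminus[0,1]$.
\item[(b)] If $Q$ is the monic polynomial with these roots, then $\int(\Pi/Q)\,d\nu=0$ for every polynomial $\Pi$ of degree at most $N_L-1$.
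\item[(c)] If $\nu$ has a continuous density, that density has at least $N_L$ zeros in $(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\nu$ has total mass zero, (a) implies (b) by partial fractions. Next, (b) implies (c). Indeed, suppose the density has at most $N_L-1$ zeros, and let $\Pi$ have a simple root at each sign change and no other roots. Because $Q$ has no root in $[0,1]$, the integrand in (b) then has constant sign and is nonzero almost everywhere, a contradiction.

We prove (a) by induction. It is empty for $L=0$. For $L\ge1$ and $s\in(0,1)$, put
\begin{equation}
\Phi(s)=\int\frac p{1-ps}\,d\nu(p),\qquad\Psi(s)=\int\frac{1-p}{1-(1-p)s}\,d\nu(p).
\label{eq:transforms}
\end{equation}
These functions are continuous and square integrable. For compactly supported $\nu$, they are bounded. Otherwise, use $1-ps\ge\frac12[(1-p)+(1-s)]$ and Hilbert's inequality, which states that the kernel $1/(r+r')$ is bounded on $L^2(0,\infty)$. The same bounds justify Fubini's theorem, so every $g\in\GG_{L-1}$ satisfies
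\[
\int_0^1g\Phi\,ds=\int Tg\,d\nu=0,\qquad\int_0^1g\Psi\,ds=\int RTg\,d\nu=0.
\]
By (c) at level $L-1$, each of $\Phi$ and $\Psi$ has at least $N_{L-1}$ zeros. Now
\begin{equation}
\frac p{1-ps}=\frac{s^{-2}}{s^{-1}-p}-\frac1s.
\label{eq:pole}
\end{equation}
As $\nu$ has mass zero, a zero $s$ of $\Phi$ gives the root $b=1/s>1$ in (a). Likewise, a zero $s$ of $\Psi$ gives the root $b=1-1/s<0$. The two sets of roots are disjoint, and together they have $2N_{L-1}=N_L-1$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interpolation}]
Suppose a signed measure on the given $N_L$ points annihilates $\GG_L$. Applying Lemma~\ref{lem:doubling}(b) to the Lagrange polynomials shows that it is zero. Evaluation at these points therefore maps $\GG_L$ onto $\R^{N_L}$. Since $\GG_L\subseteq\HH_L$ and $\dim\HH_L\le N_L$, evaluation is a bijection on $\HH_L$. We also conclude that $\GG_L=\HH_L$ and that the functions $H_w$ form a basis.
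\end{proof}

\section{Proofs for finite mixtures}
\subsection{Isolating one type}
Let $\V_k$ be the uniform closure, on $\U$, of the span of the functions $u\mapsto\prod_{i=1}^k\sigma(u(x_i)-u(x_i'))$, over all choices of pairs. Its elements are continuous, and populations with the same $k$-panel give them the same means. A pair $(x,x)$ contributes the factor $1/2$, so these spaces increase with $k$. Moreover, the product of an element of $\V_k$ and an element of $\V_l$ lies in $\V_{k+l}$.

Algorithm~\ref{alg:track} uses $2L$ answers, so $u\mapsto\E[\zeta_j^w\mid u]$ lies in $\V_{2L}$. Letting $D\to\infty$ in~\eqref{eq:bias} gives
\begin{equation}
\bigl[u\mapsto f(u(y))\bigr]\in\V_{2L}\qquad\text{for all }f\in\HH_L,\ y\in\X,
\label{eq:observable}
\end{equation}
where $f$ is again viewed as a function of the utility.

\begin{lemma}\label{lem:isolate}
Every function on a set of $m$ distinct utilities is the restriction of an element of $\V_{2\lfloor\log_2m\rfloor}$.
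\end{lemma}
\begin{proof}
Otherwise, a nonzero signed measure $\nu$ on the set annihilates this space. Let $U_0$ be its support. While $|U_i|>1$, choose an alternative $y_i$ at which the members of $U_i$ take $m_i\ge2$ distinct values. Let $U_{i+1}$ consist of the members taking a rarest value, so that $1\le|U_{i+1}|\le|U_i|/m_i$.

Set $L_i=\lfloor\log_2m_i\rfloor$. Then $m_i\le N_{L_i}$, and Theorem~\ref{thm:interpolation} gives $f_i\in\HH_{L_i}$ equal to $1$ at the chosen value and $0$ at the other $m_i-1$ values.

The process ends at a single utility $u^*$, and $\prod_im_i\le m$. Hence $\sum_iL_i\le\lfloor\log_2m\rfloor$. By~\eqref{eq:observable}, the function
\[
F(u)=\prod_if_i(u(y_i))
\]
belongs to $\V_{2\lfloor\log_2m\rfloor}$. It equals $1$ at $u^*$. Every other member of $U_0$ is removed at some step $i$, and the factor $f_i$ vanishes for that member. Thus $\int F\,d\nu=\nu(\{u^*\})\ne0$, a contradiction.
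\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In case (i), the measure $P-P'$ is supported on at most $2K$ utilities and annihilates $\V_k$. Since $k\ge2\lfloor\log_2(2K)\rfloor$, Lemma~\ref{lem:isolate} shows that it is zero.

In case (ii), let $U$ be the support of $P$, and take any $u'\in\U\setminus U$. The lemma gives $F\in\V_{2\lfloor\log_2(K+1)\rfloor}$ that vanishes on $U$ and has $F(u')=1$. Then $F^2\in\V_k$, so $\E_{P'}F^2=\E_PF^2=0$. By continuity, $u'$ lies outside the support of $P'$. Hence $P'$ is supported on $U$, and the lemma applied to $U$ gives $P'=P$.
\end{proof}

\subsection{A parity obstruction}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose distinct points $y_1,\ldots,y_{2k+1}\in\X\setminus\{x_0\}$. For small enough $\rho>0$, the functions $\psi_i(x)=G\max\{0,\rho-\norm{x-y_i}\}$ have disjoint supports that avoid $x_0$. For $b\in\{0,1\}^{2k+1}$, define
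\[
u_b=\sum_ib_i\psi_i=\max_ib_i\psi_i.
\]
These are distinct members of $\U$. Let $P$ be uniform over the strings $b$ of even parity, and $P'$ over those of odd parity. Each population has $4^k$ types.

Any $k$ pairs involve at most $2k$ points, so the product in~\eqref{eq:panel} depends on at most $2k$ bits of $b$. Those bits are uniform under both $P$ and $P'$, and the panels agree.
\end{proof}
Identification thus fails whenever $4^k\le K$. Together with Theorem~\ref{thm:upper}(i), this proves Corollary~\ref{cor:main}.

\section{Proofs for arbitrary populations}
\subsection{Approximating Lipschitz functions}
We use two classical facts. By Jackson's theorem \citep{cheney}, a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $\pi\lambda/(2J+2)$ of a polynomial of degree at most $J$. By Bernstein's ellipse inequality, a polynomial of degree at most $J$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^J$ on the complex unit disk. The latter bound then applies to each of its coefficients.

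\begin{lemma}\label{lem:approx}
For $L\ge1$, every $1$-Lipschitz function $\phi$ on $[-B,B]$ is within uniform distance $200e^{3B}2^{-L}$ of $\HH_L$.
\end{lemma}
\begin{proof}
We may assume $\phi(0)=0$. By Hahn--Banach duality, it suffices to bound $\int\phi\,d\nu$ for a signed measure $\nu$ on $[-B,B]$ that annihilates $\HH_L$ and has total variation norm at most $1$.

Use the variable $\xi=\tanh(v/2)=2p-1$, and define
\[
F(z)=\int\frac{d\nu}{1-\xi z}=\sum_{j\ge0}z^j\int\xi^j\,d\nu.
\]
Put $r=1+e^{-B}$. Since $r\tanh(B/2)=1-e^{-B}$, the function $F$ is analytic and bounded by $e^B$ on $|z|\le r$. Lemma~\ref{lem:doubling}(a) gives $N_L-1\ge2^L$ distinct zeros $z_i\in(-1,1)$ of $F$. Each Blaschke factor $r(z-z_i)/(r^2-z_iz)$ has modulus $1$ on $|z|=r$. On $|z|=r/2$, its modulus is at most
\[
\frac{1/2+1/r}{1+1/(2r)}=1-\frac{r-1}{2r+1}\le1-\frac{e^{-B}}5.
\]
Write $Y=2^Le^{-B}$. Dividing $F$ by these factors and applying the maximum principle gives $|F|\le e^{B-Y/5}$ on $|z|=r/2$. By Cauchy's estimate,
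\begin{equation}
\Bigl|\int\xi^j\,d\nu\Bigr|\le2^je^{B-Y/5}\qquad(j\ge0).
\label{eq:moments}
\end{equation}

As a function of $\xi$, extended by constants to $[-1,1]$, the function $\phi$ has Lipschitz constant at most $2\cosh^2(B/2)\le2e^B$. Take $J=\lfloor Y/20\rfloor$ and a Jackson polynomial $\Pi$ of degree at most $J$. Its error is at most $\pi e^B/(J+1)\le63e^B/Y$, and $|\Pi|\le B+\pi e^B\le5e^B$ on $[-1,1]$. The coefficient bound and~\eqref{eq:moments} give
\[
\Bigl|\int\Pi\,d\nu\Bigr|\le5e^B(1+\sqrt2)^J2^{J+1}e^{B-Y/5}
\le10e^{2B}e^{-Y/10}\le\frac{100e^{2B}}Y.
\]
Here we used $(2+2\sqrt2)^J\le5^J\le e^{Y/10}$. Adding the approximation error yields $|\int\phi\,d\nu|\le163e^{2B}/Y\le200e^{3B}2^{-L}$.
\end{proof}

\subsection{Bounding the coefficients}
We return to the variable $p$. For $f=\sum_wc_wH_w$, write $\coef f=\sum_w|c_w|$. Let $\med f$ be a median of $|f|$ under the uniform distribution on $\mathcal I=[1/3,2/3]$. Thus each of the sets $\{|f|\le\med f\}$ and $\{|f|\ge\med f\}$ meets $\mathcal I$ in length at least $1/6$.

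\begin{lemma}\label{lem:condition}
Every $f\in\HH_L$ satisfies $\coef f\le e^{40\cdot2^L}\med f$.
\end{lemma}
\begin{proof}
Let $\Lambda_L$ be the best constant in this inequality, so that $\Lambda_0=1$ and $\Lambda_L\ge1$. For $L\ge1$, the identity $\HH_L=\GG_L$ lets us write
\[
f=c_0+Tg+RT\tilde g,\qquad g,\tilde g\in\HH_{L-1}.
\]

We first compare the coefficients. Since $dp\le e^{-|v|}dv$ and $|H_w|\le|v|^{|w|}/|w|!$, we have $\int_0^1|g|\le2\coef g$. The kernel of $T$ is at most $2$ for $p\in\mathcal I$, so $|Tg|\le4\coef g$ on $\mathcal I$. In the notation of~\eqref{eq:split},
\[
\coef g=|g(1/2)|+\coef{g_0}+\coef{g_1},\qquad |F_i(1/2)|\le4\coef{g_i},
\]
and therefore $|c|\le4\coef g$. Equation~\eqref{eq:Tprime} now gives
\[
\coef{Tg}\le8\coef g+\coef{Tg_0}+2\coef{Tg_1}.
\]
By induction, $\coef{Tg}\le8(2^L-1)\coef g$ on $\HH_{L-1}$. Evaluating $f$ at a point of $\mathcal I$ where $|f|\le\med f$ shows that $|c_0|\le\med f+4\coef g+4\coef{\tilde g}$. Since $R$ preserves the coefficient norm,
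\begin{equation}
\coef f\le\med f+2^{L+3}\bigl(\coef g+\coef{\tilde g}\bigr).
\label{eq:coef-step}
\end{equation}

We next compare the medians. Let $s_1,\ldots,s_a$ be the sign changes of $g$, and let $\tilde s_1,\ldots,\tilde s_b$ be those of $\tilde g$. Theorem~\ref{thm:interpolation} gives $a,b\le2^L-2$. For a value $\iota\in\{0,1\}$ chosen below, put $m=a+b+1+\iota\le2^{L+1}$ and
\[
Q(p)=\prod_{i=1}^a(1-ps_i)\prod_{j=1}^b\bigl(1-(1-p)\tilde s_j\bigr).
\]
The closed set $\mathcal I\cap\{|f|\le\med f\}$ has length at least $1/6$. A greedy choice therefore gives points $p_0<\cdots<p_m$ in it with gaps of at least $1/(7m)$. Let $\omega(p)=\prod_l(p-p_l)$ and
\[
\nu=\sum_{l=0}^m\frac{Q(p_l)}{\omega'(p_l)}\,\delta_{p_l}.
\]
We have $|Q|\le1$ on $[0,1]$ and $|\omega'(p_l)|\ge(7m)^{-m}l!(m-l)!$. Hence the total variation norm of $\nu$ is at most $(14m)^m/m!\le40^m$.

The mass of $\nu$ is the $m$th divided difference of $Q$, which is zero because $\deg Q<m$. Partial fractions also give $\int(z-p)^{-1}d\nu(p)=Q(z)/\omega(z)$. By~\eqref{eq:pole}, the transforms~\eqref{eq:transforms} of $\nu$ are
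\begin{align*}
\Phi(s)&=\frac{s^\iota\prod_i(s-s_i)\prod_j\bigl(s+(1-s)\tilde s_j\bigr)}{\prod_l(1-p_ls)},\\
\Psi(s)&=(-1)^m\,\frac{s^\iota\prod_j(s-\tilde s_j)\prod_i\bigl(s+(1-s)s_i\bigr)}{\prod_l\bigl(1-(1-p_l)s\bigr)}.
\end{align*}
Neither $g\Phi$ nor $\tilde g\Psi$ changes sign on $(0,1)$. Changing $\iota$ flips the sign of the second product only, so we choose $\iota$ to make the signs agree. Then
\[
40^m\med f\ge\Bigl|\int f\,d\nu\Bigr|=\int_0^1|g\Phi|\,ds+\int_0^1|\tilde g\Psi|\,ds.
\]

Take $E\subseteq\mathcal I\cap\{|g|\ge\med g\}$ of length $1/6$. The average of $\log|s-s_i|$ over $E$ is at least its average over an interval of the same length centered at $s_i$, which is $-\log(12e)$. On $\mathcal I$, the other numerator factors of $\Phi$ are at least $1/3$, and the denominator is at most $1$. The average of $\log|\Phi|$ over $E$ is thus at least $-m\log40$. Jensen's inequality gives $\int_E|\Phi|\ge40^{-m}/6$. The same argument applies to $\tilde g$ and $\Psi$, so
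\begin{equation}
\med g+\med\tilde g\le6\cdot40^{2m}\med f.
\label{eq:median-step}
\end{equation}
Combining~\eqref{eq:coef-step} and~\eqref{eq:median-step} yields
\[
\Lambda_L\le1+48\cdot2^L\cdot40^{2^{L+2}}\Lambda_{L-1}\le e^{18\cdot2^L}\Lambda_{L-1}.
\]
Multiplying over the levels gives $\Lambda_L\le e^{36\cdot2^L}$.
\end{proof}

\subsection{The estimation error}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $f\in\HH_L$ be a best uniform approximation to it on $[-B,B]$. The zero function has error at most $B$, so $|f|\le2B$ on this interval. The interval $\mathcal I$ corresponds to $|v|\le\log2\le B$, and Lemma~\ref{lem:condition} gives $\coef f\le2Be^{40\cdot2^L}$.

Since $\mu_y$ is a candidate in the definition of $\hat\mu$,
\[
\Bigl\lVert\int\bH\,d(\hat\mu-\mu_y)\Bigr\rVert_1\le2\Bigl\lVert\bar\zeta-\int\bH\,d\mu_y\Bigr\rVert_1.
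\]
Writing $\phi=(\phi-f)+f$ and applying Lemma~\ref{lem:approx}, we obtain
\[
\int\phi\,d(\hat\mu-\mu_y)\le\frac{400e^{3B}}{2^L}+4Be^{40\cdot2^L}\Bigl\lVert\bar\zeta-\int\bH\,d\mu_y\Bigr\rVert_1.
\]
Take the supremum over $\phi$, then take expectations and apply~\eqref{eq:error}.
\end{proof}

\paragraph{Complexity.}
The parameters of Corollary~\ref{cor:general} satisfy $D\ge\max\{L,B\}$, and they make each of the three terms in~\eqref{eq:general} at most $\epsilon/3$. Both $B$ and $\log(1/\epsilon)$ are $O(L)$. Hence $\log D=O(2^L)$ and $\log n=O(L2^L)$, where $2^L=O(e^{3B}/\epsilon)$.

\subsection{The number of users}
\begin{proof}[Proof of Proposition~\ref{prop:users}]
Let $m$ be the least odd integer with $m\ge k+\log_2n+2$. Use the utilities~\eqref{eq:ray} with $\theta=X/2$ or $\theta=-X/2$, where $X$ is as in Appendix~\ref{app:repeat}. The two laws of $u(y)$ share $m-1$ moments, and their distance is $1/m$ by~\eqref{eq:cheb}.

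Fix the method's internal randomness and the answers of all earlier users. The probability that the next user gives a specified answer string has the form $\prod_{i=1}^k\sigma(\theta h_i)$, with $|h_i|\le1$. On the complex unit disk, $\operatorname{Re}e^{-z}>0$, so $\sigma$ is analytic there and $|\sigma|\le1$. Every Taylor coefficient of the product thus has modulus at most $1$. For $|\theta|\le1/2$, the terms of degree at least $m$ sum to at most $2^{1-m}$ in absolute value. The string's probabilities under the two populations therefore differ by at most $2^{2-m}$.

There are $2^k$ strings, so the total variation distance for this user is at most $2^{k+1-m}$. Coupling the users one at a time bounds the distance between the full transcripts by $n2^{k+1-m}\le1/2$. By the triangle inequality for $W_1$, the two expected errors sum to at least $1/(2m)$. One of them is at least $1/(4m)$, and $m\le k+\log_2n+4$.
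\end{proof}

\end{document}
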